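# The Limits of Identification-Robust Testing in Functional Linear Regression with an Endogenous Functional Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seo (2026) tests a fully specified slope in endogenous functional linear regression. That test keeps its size however weak the auxiliary variable is, and has root-$T$ power in detectable directions without spectral conditions. We show that these two properties become incompatible once the model contains an endogenous functional control with an unknown slope. Every test that controls asymptotic size uniformly over bounded classes of designs has trivial root-$T$ power at some fixed, point-identified Gaussian design. One spectral quantity, $\omega_T$, measures the obstruction. Under eighth moments and weak dependence, and for any slowly diverging $\ell_T$, we construct a uniformly valid test that matches an oracle version of Seo's test wherever $\ell_T\omega_T\to0$ and the oracle is nondegenerate. In a Gaussian model with first stages in a compact set, a rate condition of this form is also necessary for root-$T$ power. Under pointwise validity alone, a nondegenerate oracle can be approached without identification or spectral conditions, but cannot be matched at all designs.

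## 1 Introduction

Functional regressors are often endogenous or mismeasured. Inference then rests on an auxiliary variable $Z_t$, and usually also on injectivity and spectral conditions that cannot be checked (Florens and Van Bellegem, 2015; Seong and Seo, 2025). Seo (2026) removes these conditions with a functional Anderson–Rubin test, whose null hypothesis specifies every functional slope in the model.

We ask how far this can be pushed when one slope is left unspecified. The model is
$$y_t=\langle X_t,\theta\rangle+\langle W_t,\beta\rangle+u_t,\qquad \mathbb E[Z_tu_t]=0, \tag{1.1}$$
and the hypothesis is $H_0:\theta=\theta_0$. The control $W_t$ may be functional and endogenous.

Seo's two extensions stop short of this case. Several functional regressors are tested only jointly (Supplement D of that paper). Scalar controls are removed by least squares (Section 5.2 there). For one standardized control $W_t$, this leaves the moment $-\mathbb E[Z_tW_t]\,\mathbb E[W_tu_t]$, which need not vanish when $W_t$ is mismeasured. The case is relevant to Seo's application, whose controls are moments of the same estimated density that supplies the regressor.

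We obtain three results.

1. **An impossibility.** No test that is uniformly valid over bounded classes has root-$T$ power in detectable directions at all point-identified designs. The counterexample is i.i.d. Gaussian, with a scalar $X_t$ independent of $(W_t,u_t)$ (Theorem 4.1).
2. **The condition that restores power.** Under eighth moments and weak dependence, a uniformly valid test matches a nondegenerate oracle whenever $\omega_T$, defined in (2.1), vanishes faster than a prescribed rate. That rate may be arbitrarily slow (Theorem 3.1). For Gaussian designs with first stages in a compact set, every uniformly valid test needs some such rate (Theorem 4.2).
3. **The pointwise frontier.** If validity is required only at each fixed design, root-$T$ power in detectable directions needs neither identification nor spectral conditions (Theorem 3.2). However, tests with Seo's type of Gaussian limit theory cannot deliver it. Each rejects some fixed true null with probability tending to one along a subsequence (Theorem 4.3).

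For finite-dimensional nuisance parameters, robust subvector tests are given by Chaudhuri and Zivot (2011), Andrews (2017) and Antoine and Lavergne (2026), among others. Santos (2012) and Chernozhukov, Newey and Santos (2023) allow partially identified functions, using sieves and smoothness restrictions. Babii and Florens (2017) and Bennett et al. (2023) drop injectivity but impose source conditions. Our tests use no source condition and no known bound on $\beta$.

The closest negative results concern functionals of nonparametric inverse problems. Smucler, Robins and Rotnitzky (2025) show that Wald intervals are not uniformly valid. Graham and Rotnitzky (2026) show that, even under a norm bound, asymptotically linear estimators are biased along local sequences at laws with nonunique solutions. They also show that uniqueness restores pathwise differentiability. Our counterexamples are fixed laws with unique solutions, and Theorems 4.1 and 4.2 apply to all uniformly valid tests.

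Section 2 sets up the model, Section 3 constructs the tests, and Section 4 gives the lower bounds. Section 5 concludes, and the Supplement contains the proofs.

## 2 Functional linear model with an endogenous control

The variables $X_t$, $W_t$ and $Z_t$ take values in separable real Hilbert spaces of finite or infinite dimension. We write $v\otimes v'=\langle v,\cdot\rangle v'$ and $\|\xi\|_p=(\mathbb E\|\xi\|^p)^{1/p}$. Put
$$C=\mathbb E[W_t\otimes Z_t],\qquad C_{XZ}=\mathbb E[X_t\otimes Z_t].$$
Let $\Pi$ and $\Pi_0$ be the orthogonal projections onto $\ker C^*$ and $\ker C$.

### 2.1 Model formulation

Let $\xi_t=(X_t,W_t,Z_t,u_t)=G(e_t,e_{t-1},\ldots)$, with $G$ measurable and $\{e_t\}$ i.i.d. Let $\xi_{t,m}$ be obtained by replacing $e_{t-m},e_{t-m-1},\ldots$ with independent copies.

**Assumption 1.** Equation (1.1) holds and $\mathbb E\xi_t=0$. For some $M<\infty$ and $\varrho>1$,
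$$\|\beta\|\le M,\qquad \|\xi_0\|_8\le M,\qquad \|\xi_0-\xi_{0,m}\|_8\le Mm^{-\varrho}\quad(m\ge1).$$

A *design* is a pair $(\{\xi_t\},\beta)$ satisfying Assumption 1, and $\mathcal P(M,\varrho)$ is the class of designs with given constants. No relevance condition is imposed, so these classes contain weak and irrelevant auxiliary variables.

We measure the weakness of $Z_t$ for the control by
$$\omega_T=\mathbb E\langle(I+TC^*C)^{-1}W_t,W_t\rangle=\sum_j\frac{\operatorname{Var}\langle W_t,v_j\rangle}{1+Ts_j^2}, \tag{2.1}$$
where $\{v_j\}$ is an orthonormal eigenbasis of $C^*C$ with eigenvalues $s_j^2$. As $T$ grows, $\omega_T$ decreases to $\mathbb E\|\Pi_0W_t\|^2$. Injectivity of $C$ therefore gives $\omega_T\to0$, but at no particular rate.

### 2.2 Testing hypotheses with an unknown nuisance slope

Fix $\alpha\in(0,1)$. A test is a sequence $\varphi_T$ of $[0,1]$-valued measurable functions of $\{y_t,X_t,W_t,Z_t\}_{t\le T}$.

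**Definition 1.** A test is *pointwise valid* if $\limsup_T\mathbb E\varphi_T\le\alpha$ under $H_0$ at every design. It is *robust* if, under $H_0$,
$$\limsup_{T\to\infty}\ \sup_{\mathcal P(M,\varrho)}\mathbb E\varphi_T\le\alpha\qquad\text{for all }M<\infty,\ \varrho>1.$$

Local alternatives keep the design fixed and set $\theta=\theta_0+\psi/\sqrt T$. We use the following terms.

- A test has *root-$T$ power* in direction $\psi$ if $\liminf_T\mathbb E\varphi_T>\alpha$ under $\theta=\theta_0+\kappa\psi/\sqrt T$ for some real $\kappa$.
- A direction is *detectable* if $\Pi C_{XZ}\psi\neq0$.
- A design is *point identified* if $(\psi,v)\mapsto C_{XZ}\psi+Cv$ is injective.
- Two tests are *equivalent* if $\mathbb E|\varphi_T-\varphi_T'|\to0$.

Without a control, detectability is Seo's condition $C_{XZ}\psi\ne0$.

## 3 Identification-robust subvector tests

### 3.1 The infeasible test

The variable $\Pi Z_t$ is uncorrelated with the control. Put $\beta^\dagger=\beta-\Pi_0\beta$ and $u_t^\dagger=u_t+\langle W_t,\Pi_0\beta\rangle$. Then (1.1) also holds with $(\beta^\dagger,u_t^\dagger)$.

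An oracle who knew $\Pi$ and $\beta^\dagger$ could compute Seo's locally optimal endpoint statistic with $\Pi Z_t$ as the auxiliary variable:
$$Q^\circ=\Big\|T^{-1/2}\sum_{t=1}^T\Pi Z_t\{y_t-\langle X_t,\theta_0\rangle-\langle W_t,\beta^\dagger\rangle\}\Big\|^2 .$$
Let $\mathcal G$ be centered Gaussian with the long-run covariance of $Z_tu_t^\dagger$. Let $q_\alpha$ be the $(1-\alpha)$-quantile of $\|\Pi\mathcal G\|^2$. The *oracle test* $\varphi^\circ$ rejects when $Q^\circ>q_\alpha$, and it is *nondegenerate* if $q_\alpha>0$. We use it as a benchmark and do not claim that it is a power envelope.

### 3.2 A test that is robust to weak relevance

Let $\widehat C$, $\widehat C_{XZ}$ and $\widehat m$ be the sample means of $W_t\otimes Z_t$, $X_t\otimes Z_t$ and $Z_t(y_t-\langle X_t,\theta_0\rangle)$. For $K>0$ define
$$\widehat\beta_K=\arg\min_v\{T\|\widehat m-\widehat Cv\|^2+K\|v\|^2\},\qquad Q_K=T\|\widehat m-\widehat C\widehat\beta_K\|^2,$$
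$$\widehat R_K=(I+T\widehat C\widehat C^*/K)^{-1},\qquad \widehat N_K=(I+T\widehat C^*\widehat C/K)^{-1},\qquad \widehat\omega_K=\frac1T\sum_{t=1}^T\langle\widehat N_KW_t,W_t\rangle .$$

Put $\widehat u_t=y_t-\langle X_t,\theta_0\rangle-\langle W_t,\widehat\beta_K\rangle$. Let $\widehat\Lambda_K$ be the centered Bartlett long-run covariance estimator of $Z_t\widehat u_t$, with bandwidth $h=\lceil T^{1/4}\rceil$. Let $\widehat q_K$ be the $(1-\alpha)$-quantile of $\sum_j\widehat\lambda_j\nu_j^2$. Here the $\widehat\lambda_j$ are all the eigenvalues of $\widehat R_K\widehat\Lambda_K\widehat R_K$, and the $\nu_j$ are i.i.d. $N(0,1)$.

Call $\ell=\{\ell_T\}$ *admissible* if $3\le\ell_T\to\infty$ and $\ell_T=O(T^{1/4})$. Set $\tau_T=1/\log\ell_T$ and $K=\tau_T^3$. The test $\varphi^\ell$ rejects if
$$Q_K>\ell_T,\qquad\text{or if}\qquad \widehat\omega_K\le1/\ell_T\ \text{ and }\ Q_K^{1/2}>\widehat q_K^{1/2}+\tau_T. \tag{3.1}$$
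Switching critical values by an identification diagnostic follows Andrews and Cheng (2012). The slack $\tau_T$ plays the role of the uniformity factor of Andrews and Shi (2013).

**Theorem 3.1.** *Suppose that Assumption 1 holds and $\ell$ is admissible.*

*(i) The test $\varphi^\ell$ is robust.*

*(ii) At every design with $\ell_T\omega_T\to0$ and $q_\alpha>0$, it is equivalent to $\varphi^\circ$ under $H_0$ and under every local alternative.*

*(iii) At every design, its power against $\theta_0+\kappa_T\psi/\sqrt T$ tends to one if $\psi$ is detectable and $\kappa_T\ge\ell_T$.*

The test does not depend on $M$ or $\varrho$. Its penalty $K/T$ lies just below the squared noise level $1/T$, which makes the regularization bias negligible over every ball of slopes.

**Remark 3.1.** The condition in (ii) is mild. Suppose that $\sum_{i>j}\operatorname{Var}\langle W_t,v_i\rangle=O(j^{-a})$ and $s_j\ge c\exp(-j^b)$, with $a,b,c>0$. Splitting (2.1) at $j=(\tfrac14\log T)^{1/b}$ gives $\omega_T=O((\log T)^{-a/b})$. Thus one choice, $\ell_T\asymp\log\log T$, covers all these mildly and severely ill-posed designs. If $W_t$ is finite-dimensional and $C$ is injective, then $\omega_T=O(1/T)$ and every admissible $\ell$ works.

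### 3.3 A test that is valid at each fixed design

For a constant $K>0$, let $\varphi^{(K)}$ reject when
$$Q_K>\min\{\sqrt T,\ \widehat q_{\sqrt T}+1/K\}.$$
The critical value is thus computed with penalty $\sqrt T$ in place of $K$. Let $(\mathcal G,\mathcal E)$ be the joint Gaussian limit of $T^{-1/2}\sum_tZ_tu_t^\dagger$ and $\sqrt T(\widehat C-C)$.

**Theorem 3.2.** *Fix a design satisfying Assumption 1. Under $\theta=\theta_0+\psi/\sqrt T$,*
$$(Q_K,Q^\circ)\to_d\big(\|(I+HH^*/K)^{-1}\mathcal S\|^2,\ \|\mathcal S\|^2\big), \tag{3.2}$$
*where $\mathcal S=\Pi(\mathcal G+C_{XZ}\psi)$ and $H=\Pi\mathcal E\Pi_0$. Moreover:*

*(i) The test $\varphi^{(K)}$ is pointwise valid.*

*(ii) In every detectable direction it has root-$T$ power and is consistent against fixed alternatives.*

*(iii) If $q_\alpha>0$, then $\lim_{K\to\infty}\limsup_T\mathbb E|\varphi_T^{(K)}-\varphi_T^\circ|=0$ under $H_0$ and under every local alternative.*

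The random operator $H$ is first-stage noise in the unidentified directions of the control. Theorem 4.3 shows that its effect cannot be eliminated at all designs.

## 4 Lower bounds

### 4.1 A Gaussian errors-in-variables model

All lower bounds use one i.i.d. submodel, with scalar $\theta$ and $\theta_0=0$. Let $z_{kt}$ $(k\ge0)$, $\eta_{jt}$ $(j\ge1)$ and $\varepsilon_t$ be independent standard normal variables. Let $\{f_k\}_{k\ge0}$ and $\{f_j\}_{j\ge1}$ be orthonormal bases of the spaces of $Z_t$ and $W_t$. For a square-summable array $\gamma=(\gamma_{jk})$ and a slope $\beta$, put $b_j=2^{-j}\langle\beta,f_j\rangle$ and
$$X_t=z_{0t},\qquad Z_t=\sum_{k\ge0}2^{-k}z_{kt}f_k,$$
$$W_t=\sum_{j\ge1}2^{-j}\Big(\sum_{k\ge0}\gamma_{jk}z_{kt}+\eta_{jt}\Big)f_j,\qquad u_t=\varepsilon_t-\sum_{j\ge1}b_j\eta_{jt}. \tag{4.1}$$
We call these *Gaussian designs*. The $\eta_{jt}$ are classical measurement errors in the control, and $\gamma$ is the first stage. The direction $\psi=1$ is detectable exactly when $\Pi f_0\ne0$.

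### 4.2 Robust tests

**Theorem 4.1.** *For every robust test there are a square-summable positive sequence $\{\bar\sigma_j\}$ and numbers $\kappa_T\to\infty$ with the following property. At every Gaussian design with $\beta=0$, $0<\gamma_{jj}\le\bar\sigma_j$ for all $j$, and $\gamma_{jk}=0$ otherwise,*
$$\limsup_{T\to\infty}\ \sup_{|\theta|\le\kappa_T/\sqrt T}\mathbb E\varphi_T\le\alpha .$$

These designs are fixed and point identified, and $X_t$ is independent of $(W_t,u_t)$. Their oracle is the ordinary two-sided $z$-test based on $T^{-1/2}\sum_tX_ty_t$. At $\theta=\kappa_T/\sqrt T$ its power tends to one, while that of the robust test is asymptotically at most $\alpha$. In particular, the factor $\ell_T$ in Theorem 3.1(iii) can diverge arbitrarily slowly, but some diverging factor is unavoidable.

The next result shows that (2.1) is the right quantity for every robust test.

**Theorem 4.2.** *Let $\mathcal K$ be a compact set of square-summable arrays. For every robust test there is an admissible $\ell$ such that $\ell_T\omega_T\to0$ at every Gaussian design with $\gamma\in\mathcal K$ at which that test has root-$T$ power.*

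**Corollary 4.1.** *Let $\mathcal D$ be any set of Gaussian designs with $\gamma\in\mathcal K$ and $\Pi f_0\ne0$. The following are equivalent:*

*(a) Some robust test has root-$T$ power at every design in $\mathcal D$.*

*(b) Some robust test is equivalent to the oracle, under $H_0$ and local alternatives, at every design in $\mathcal D$.*

*(c) There is one sequence $\ell_T\to\infty$ such that $\ell_T\omega_T\to0$ at every design in $\mathcal D$.*

Hence, within this model, whenever any robust test has nontrivial power on a set of detectable designs, one of the tests (3.1) has oracle power on that whole set.

### 4.3 Pointwise valid tests

Say that a test is of *Gaussian type* at a Gaussian design if, under $H_0$ at that design, it is equivalent to
$$\mathbf 1\Big\{\Big\|T^{-1/2}\sum_{t=1}^TF(t/T)\,\iota_t\Big\|>1\Big\}. \tag{4.2}$$
Here $F$ is bounded and monotone with $\int_0^1F\ne0$. The variable $\iota_t$ is a centered, square-integrable, Hilbert-valued function of the $t$-th observation with $\mathbb E[\iota_tX_t\varepsilon_t]\ne0$. The last condition says that local alternatives shift the limit. Both $F$ and $\iota$ may depend on the design.

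When $\Pi f_0\ne0$, the oracle is of Gaussian type, as is its version with any of Seo's weight functions. So is a Wald test based on a regular asymptotically linear estimator and a consistent standard error.

**Theorem 4.3.** *Suppose that a test is of Gaussian type at every Gaussian design that has $\Pi f_0\ne0$ and finitely many nonzero $\gamma_{jk}$ and $b_j$. Then there is a fixed, point-identified Gaussian design with $\Pi f_0\ne0$ at which $\limsup_T\mathbb E\varphi_T=1$ under $H_0$.*

Thus the limit in Theorem 3.2(iii) is not attained by any pointwise valid test.

**Remark 4.1.** Let $K\to\infty$ with $K=o(\sqrt T)$. Then $\varphi^{(K)}$ is equivalent to the oracle under $H_0$ whenever $C$ has finite rank and $q_\alpha>0$. For a finite-dimensional control, this covers every design with a nondegenerate oracle. For a functional control, Theorem 4.3 shows that the same choice destroys validity, however slowly $K$ grows.

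Finally, Seo's test is consistent against every alternative that the moment condition distinguishes from the null. This property does not extend either.

**Proposition 4.1.** *For every pointwise valid test there is a point-identified Gaussian design at which $\liminf_T\mathbb E\varphi_T\le\alpha$ under the fixed alternative $\theta=1$.*

## 5 Conclusion

With an endogenous functional control, robustness to weak relevance and root-$T$ power can be combined only under a spectral condition. The condition can be arbitrarily weak, and Corollary 4.1 characterizes it exactly for Gaussian designs with first stages in a compact set. Pointwise validity requires no such condition, but it rules out the usual Gaussian limit theory. These results are asymptotic. The tuning sequences were chosen to reach the theoretical boundary, and we have not studied finite-sample performance.

# Supplement

## A Mathematical appendix

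Constants $c$ and exponents $a>0$ depend only on $(M,\varrho)$ and may change between lines. Stochastic orders hold along any sequence of designs in $\mathcal P(M,\varrho)$, unless a design is said to be fixed.

### A.1 Useful lemmas

A *product sequence* $\zeta_t$ is a bilinear function of $(\xi_t,\xi_t)$ with values in a separable Hilbert space. The bilinear map is nonrandom, has norm at most one, and may depend on $T$. Examples are $Z_tu_t$, $W_t\otimes Z_t$ with the Hilbert–Schmidt norm, and their images under nonrandom contractions. By Hölder's inequality, $\|\zeta_0\|_4\le c$ and $\|\zeta_0-\zeta_{0,m}\|_4\le cm^{-\varrho}$.

Let $B_i$ be the sum of $\zeta_t-\bar\zeta$ over $t\in(i,i+h]\cap[1,T]$. With $\nu_i$ i.i.d. $N(0,1)$ and independent of the data, put
$$S[\zeta]=T^{-1/2}\sum_{t=1}^T(\zeta_t-\mathbb E\zeta_t),\qquad S^\nu[\zeta]=(Th)^{-1/2}\sum_{i\in\mathbb Z}\nu_iB_i .$$
The map $S^\nu$ is linear in $\zeta$. Given the data, $S^\nu[\zeta]$ is Gaussian, and its covariance is the Bartlett estimator.

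**Lemma A.1.** *For a product sequence, $\mathbb E\|S[\zeta]\|^2+\mathbb E\|S^\nu[\zeta]\|^2\le c\|\zeta_0\|_2$.*

*Proof.* For $s\ge1$, $\zeta_{s,s}$ is independent of $\zeta_0$. The lag-$s$ autocovariance is therefore $\Gamma_s=\mathbb E[(\zeta_0-\mathbb E\zeta_0)\otimes(\zeta_s-\zeta_{s,s})]$. Hence, in trace norm and for all integers $s$,
$$\|\Gamma_s\|_{\rm tr}\le c\|\zeta_0\|_2(1+|s|)^{-\varrho}. \tag{A.1}$$
A centered sum of $n$ consecutive terms thus has second moment at most $cn\|\zeta_0\|_2$. Applying this to the full sample and to the $i$-th window, of length $n_i$, gives $\mathbb E\|B_i\|^2\le cn_i\|\zeta_0\|_2$. Finally, $\sum_in_i=Th$. ∎

**Lemma A.2.** *Let $\zeta$ be a centered product sequence with long-run covariance $\Lambda$, and let $\mathcal G_\zeta\sim N(0,\Lambda)$.*

*(i) For $x\ge0$ and $0<\delta<1$,*
$$\mathbb P(\|S[\zeta]\|>x+\delta)\le\mathbb P(\|\mathcal G_\zeta\|>x)+c\delta^{-4}T^{-a}.$$

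*(ii) There is a variable $V$, independent of the data and distributed as $\|\mathcal G_\zeta\|$, such that $\|S^\nu[\zeta]\|=V+O_p(T^{-a})$.*

*Proof.* Let two covariance operators $\Lambda,\Lambda'$ have ordered eigenvalues $\lambda_j,\lambda_j'$. The Hoffman–Wielandt inequality $\sum_j(\lambda_j-\lambda_j')^2\le\|\Lambda-\Lambda'\|_{\rm HS}^2$ gives
$$\mathbb E\Big(\sum_j(\lambda_j-\lambda_j')\nu_j^2\Big)^2\le\{\operatorname{tr}(\Lambda-\Lambda')\}^2+2\|\Lambda-\Lambda'\|_{\rm HS}^2. \tag{A.2}$$
Since $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$, this couples the norms of the two Gaussian elements.

(i) Let $\mathcal F_t=\sigma(e_s:s\le t)$ and write
$$\zeta_t=\sum_{m\ge0}\{\mathbb E[\zeta_t|\mathcal F_{t-m}]-\mathbb E[\zeta_t|\mathcal F_{t-m-1}]\}.$$
The $m$-th terms are martingale differences in $t$, with $L^4$ norm at most $c(1+m)^{-\varrho}$. Hilbert-valued martingale differences satisfy $\|\sum_tD_t\|_4\le3(\sum_t\|D_t\|_4^2)^{1/2}$ (Burkholder, 1988). Summing over $m$ gives $\|\sum_{t=1}^n\zeta_t\|_4\le c\sqrt n$.

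Form $k=\lfloor T/n\rfloor$ blocks of length $n=\lceil T^{2/3}\rceil$. In each block, replace all innovations that precede it by fresh copies. This changes each block sum by at most $c\sum_mm^{-\varrho}$ in $L^2$. The modified sums, divided by $\sqrt n$, are i.i.d. variables $Y_i$ with $\|Y_i\|_4\le c$, and
$$\Big\|S[\zeta]-k^{-1/2}\sum_{i\le k}Y_i\Big\|_2\le c\big(k/\sqrt T+\sqrt{n/T}\big)\le cT^{-1/6}.$$

Take a smooth function of the norm that rises from 0 to 1 between $x+\delta/3$ and $x+2\delta/3$. It can be chosen with third Fréchet derivative bounded by $c\delta^{-3}$. Replace the $Y_i$ one at a time by Gaussian elements with the same covariance $\Lambda_n$. By Taylor expansion, the expectation of this function changes by at most $c\delta^{-3}k^{-1/2}$ in total.

Finally, $\Lambda_n=\sum_s(1-|s|/n)_+\Gamma_s$, so (A.1) gives $\|\Lambda_n-\Lambda\|_{\rm tr}\le cn^{-a}$. Now (A.2) and Chebyshev's inequality prove (i).

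(ii) For $0\le s<h$, the $L^2$ approximation errors of $\zeta_{t-s}\otimes\zeta_t$ and of $\langle\zeta_{t-s},\zeta_t\rangle$ sum to at most $ch$. As in Lemma A.1, each uncentered sample autocovariance and its trace have root mean square deviation $O(\sqrt{h/T})$. The sum over lags is $O(T^{-1/8})$.

In trace norm, centering contributes $O_p(h/\sqrt T)$, and the bias is $O(h^{-a})$ by (A.1). Apply (A.2) conditionally on the data. ∎

**Lemma A.3.** *Let $A_T=r_TC+E_T$ be nonrandom, with $r_T\to\infty$ and $\|E_T-E\|\to0$. Put $H=\Pi E\Pi_0$. Then, in the strong operator topology,*
$$(I+A_TA_T^*)^{-1}\to(I+HH^*)^{-1}\Pi,\qquad(I+A_T^*A_T)^{-1}\to(I+H^*H)^{-1}\Pi_0.$$

*Proof.* Fix $x$, and put $v_T=(I+A_TA_T^*)^{-1}x$ and $p_T=A_T^*v_T$. Then
$$v_T+r_TCp_T+E_Tp_T=x,\qquad p_T=r_TC^*v_T+E_T^*v_T,$$
and $\|v_T\|^2+\|p_T\|^2=\langle x,v_T\rangle$. So $(v_T,p_T)$ is bounded. Let $(v,p)$ be any weak limit point.

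Dividing the two equations by $r_T$ shows that $Cp=0$ and $C^*v=0$. Applying $\Pi$ and $\Pi_0$ to them gives $v+Hp=\Pi x$ and $p=H^*v$. Hence $v=(I+HH^*)^{-1}\Pi x$, and the weak limit is unique.

Also $\|v\|^2+\|p\|^2=\langle x,v\rangle$, so the norms converge and the convergence is strong. The second claim follows by applying the first to $A_T^*$. ∎

At a fixed design we also use Theorem 1 of Horváth, Kokoszka and Reeder (2013). It states that if a square-integrable Hilbert-valued Bernoulli shift satisfies $\sum_m\|\zeta_0-\zeta_{0,m}\|_2<\infty$, then $S[\zeta]$ converges in law to the centered Gaussian element with its long-run covariance.

### A.2 Proofs of the results in Section 3

We drop the subscript $K$. Under $\theta=\theta_0+\psi/\sqrt T$, put
$$E_T=\sqrt T(\widehat C-C),\qquad A=\sqrt{T/K}\,\widehat C,\qquad x_T=S[Zu]+\widehat C_{XZ}\psi .$$
By Lemma A.1, $E_T$ and $x_T$ are $O_p(1)$. Since $\sqrt T\widehat m=x_T+\sqrt KA\beta$, the normal equations give
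$$Q^{1/2}=\|\widehat Rx_T+\sqrt KA\widehat N\beta\|,\qquad\widehat\beta-\beta=\widehat N(A^*x_T/\sqrt K-\beta). \tag{A.3}$$
We repeatedly use $\widehat RA=A\widehat N$ and $\|A\widehat N^{1/2}\|\le1$.

The critical value $\widehat q$ is the conditional $(1-\alpha)$-quantile of $\|\widehat RS^\nu[Z\widehat u]\|^2$, where
$$S^\nu[Z\widehat u]=S^\nu[Zu]+T^{-1/2}S^\nu[X\otimes Z]\psi-S^\nu[W\otimes Z](\widehat\beta-\beta). \tag{A.4}$$

**Proof of Theorem 3.1.** Take any sequence of designs in $\mathcal P(M,\varrho)$. Define the population quantities
$$\bar A=\sqrt{T/K}\,C,\qquad N=(I+\bar A^*\bar A)^{-1},\qquad R=(I+\bar A\bar A^*)^{-1},\qquad \bar\omega=\mathbb E\|N^{1/2}W_t\|^2.$$
Since $K<1$, we have $\bar\omega\le\omega_T$.

*Step 1: first-stage noise.* Interpolation between $L^2$ and $L^8$ gives $\|N^{1/2}W_0\|_4\le c\bar\omega^{1/6}$. Lemma A.1, applied to $(N^{1/2}W_t)\otimes Z_t$, then yields
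$$\Delta:=\|E_TN^{1/2}\|/\sqrt K=O_p(K^{-1/2}\bar\omega^{1/12}),\qquad\|S^\nu[W\otimes Z]N^{1/2}\|=O_p(\bar\omega^{1/12}). \tag{A.5}$$
For every $v$, $\|\widehat N^{-1/2}v\|=\|(v,Av)\|$ and $\|N^{-1/2}v\|=\|(v,\bar Av)\|$. These norms differ by at most $\|E_Tv\|/\sqrt K\le\Delta\|N^{-1/2}v\|$. Hence
$$\widehat N\ge(1+\Delta)^{-2}N,\qquad\text{and}\qquad\widehat N\le(1-\Delta)^{-2}N\ \text{ if }\Delta<1. \tag{A.6}$$
Lemma A.1 also gives $T^{-1}\sum_t\|N^{1/2}W_t\|^2=\bar\omega+O_p(T^{-1/2})$.

By (A.3), $Q^{1/2}\le\|x_T\|+M$, so $\mathbb P(Q>\ell_T)\to0$. We split the sequence of designs into two subsequences.

*Step 2: $\bar\omega\ge\ell_T^{-1/2}$.* Here $(1+\Delta)^2=O_p(1/K)$ and $K\ell_T^{1/2}\to\infty$. So (A.6) gives $\ell_T\widehat\omega\to_p\infty$, and the rejection probability tends to zero.

*Step 3: $\bar\omega<\ell_T^{-1/2}$.* Now $\bar\omega^{1/12}$ is smaller in order than every power of $\tau_T$. In particular $\Delta=o_p(\tau_T)$. The resolvent identity reads
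$$\widehat R-R=-K^{-1/2}\big(A\widehat NE_T^*R+\widehat RE_TN\bar A^*\big).$$
When $\Delta<1$, (A.6) bounds its norm by $\Delta/(1-\Delta)+\Delta$. Thus $\|\widehat R-R\|=o_p(\tau_T)$. The bias term in (A.3) has norm at most $\sqrt KM=o(\tau_T)$. Therefore
$$Q^{1/2}=\|Rx_T\|+o_p(\tau_T). \tag{A.7}$$

By (A.3) and (A.6), $\|N^{-1/2}(\widehat\beta-\beta)\|=O_p(K^{-1/2})$. With (A.5), this makes the last two terms of (A.4) $o_p(\tau_T)$. Apply Lemma A.2(ii) to $\zeta_t=RZ_tu_t$ to obtain
$$\|\widehat RS^\nu[Z\widehat u]\|=V+o_p(\tau_T), \tag{A.8}$$
where $V$ is independent of the data and distributed as $\|\mathcal G_\zeta\|$.

Let $\psi=0$ and fix $\delta\in(0,1-\alpha)$. Let $x_\delta$ be the $(1-\alpha-\delta)$-quantile of $V$. By (A.8), the conditional probability that $\|\widehat RS^\nu[Z\widehat u]\|<x_\delta-\tau_T/4$ is at most $1-\alpha-\delta+o_p(1)$. Hence $\widehat q^{1/2}\ge x_\delta-\tau_T/4$ with probability tending to one. By (A.7) and Lemma A.2(i),
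$$\mathbb E\varphi^\ell_T\le\mathbb P(\|S[\zeta]\|>x_\delta+\tau_T/2)+o(1)\le\alpha+\delta+o(1).$$
Since $\delta$ and the sequence of designs were arbitrary, (i) follows.

*Step 4: part (ii).* Fix a design with $\ell_T\omega_T\to0$. Step 3 applies, and (A.6) gives $\ell_T\widehat\omega\to_p0$. Since $\omega_T\to0$, we have $\Pi_0W_t=0$ almost surely. Thus $u_t^\dagger=u_t$ and $Q^\circ=\|\Pi x_T\|^2$.

Now $R\to\Pi$ strongly and $x_T$ converges in law, so (A.7) gives $Q-Q^\circ\to_p0$. By (A.8), the conditional law defining $\widehat q$ converges in probability to the law of $\|\Pi\mathcal G\|^2$. This law is either a point mass at zero or has a strictly increasing distribution function on $[0,\infty)$. Hence $\widehat q\to_pq_\alpha$. When $q_\alpha>0$, the limit of $Q^\circ$ has no atoms, and (ii) follows.

*Step 5: part (iii).* For any $x$, we have $A^*\Pi x=E_T^*\Pi x/\sqrt K$. The Cauchy–Schwarz inequality $\langle\Pi x,x\rangle^2\le\langle\widehat R^{-1}\Pi x,\Pi x\rangle\langle\widehat Rx,x\rangle$ then gives
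$$\|\Pi x\|^2\le(1+\|E_T\|^2/K)\,\|\widehat Rx\|\,\|x\|. \tag{A.9}$$
Take $x=\widehat C_{XZ}\psi$ with $\psi$ detectable. Then $K/\|\widehat Rx\|=O_p(1)$. By (A.3), $Q^{1/2}\ge\kappa_T\|\widehat Rx\|-O_p(1)$. Since $\kappa_TK/\ell_T^{1/2}\to\infty$, it follows that $\mathbb P(Q>\ell_T)\to1$. ∎

**Proof of Theorem 3.2.** Replace $(\beta,u_t)$ by $(\beta^\dagger,u_t^\dagger)$, so that $\Pi_0\beta=0$. We have
$$(x_T,E_T)\to_d(\mathcal G+C_{XZ}\psi,\ \mathcal E),\qquad A=\sqrt{T/K}\,C+E_T/\sqrt K.$$
By Skorokhod's representation, we may apply Lemma A.3 pathwise. It gives $\widehat Rx_T\to(I+HH^*/K)^{-1}\mathcal S$ and $\widehat N\beta\to0$. Since $\|A\widehat N\beta\|^2\le\langle\widehat N\beta,\beta\rangle$, (3.2) follows from (A.3).

For the critical value, the penalty is $\sqrt T$ and $A=T^{1/4}C+o_p(1)$. Lemma A.3 with $E=0$ gives $\widehat Rx\to_p\Pi x$ for each $x$. Together with (A.3), it also gives $\widehat\beta\to_p\beta$. For any finite-rank projection $P$,
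$$\|(\widehat R-\Pi)P\|\to_p0,\qquad\mathbb E\|(I-P)S^\nu[Zu]\|^2\le c\|(I-P)Z_0u_0\|_2 .$$
The last bound can be made arbitrarily small. So (A.4) gives $\widehat RS^\nu[Z\widehat u]=S^\nu[\Pi Zu]+o_p(1)$. By Lemma A.2(ii) and the quantile argument of Step 4, $\widehat q_{\sqrt T}\to_pq_\alpha$.

The first coordinate of the limit in (3.2) is at most the second, which proves (i).

For (ii), replace $\psi$ by $\kappa\psi$. For detectable $\psi$, the first coordinate diverges almost surely as $\kappa\to\infty$, which gives root-$T$ power. Under a fixed detectable alternative, (A.9) gives $T/Q_K=O_p(1)$, while the threshold is at most $\sqrt T$.

For (iii), the two coordinates merge almost surely as $K\to\infty$, and $\|\mathcal S\|^2$ has no atom at $q_\alpha>0$. ∎

**Proof of Remark 4.1.** If $C$ has finite rank, then for some $v$,
$$\beta^\dagger=C^*v=\sqrt{K/T}A^*v-E_T^*v/\sqrt T .$$
The bias term in (A.3) is therefore $O_p(K/\sqrt T)=o_p(1)$. Since $E_T/\sqrt K\to_p0$, Lemma A.3 gives $Q_K-Q^\circ\to_p0$. The threshold converges to $q_\alpha$. ∎

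### A.3 Proofs of the results in Section 4

In a Gaussian design, condition on $(z_{kt})_k$. Then $y_t$ and the variables $2^j\langle W_t,f_j\rangle$ are independent and normal with unit variance. Their means are linear in $(z_{kt})_k$, with coefficients
$$\pi_{0k}=\theta\,\mathbf 1\{k=0\}+\sum_jb_j\gamma_{jk},\qquad\pi_{jk}=\gamma_{jk}\quad(j\ge1).$$
The law of the data depends only on $\pi$. The Kullback–Leibler divergence between two samples is $T\|\pi-\pi'\|^2/2$, in the $\ell^2$ norm. Pinsker's inequality gives, for every test,
$$|\mathbb E_\pi\varphi_T-\mathbb E_{\pi'}\varphi_T|\le\sqrt T\,\|\pi-\pi'\|/2. \tag{A.10}$$
Also, with $d_j=2^{-j}\langle v,f_j\rangle$,
$$Cv=\sum_k2^{-k}\Big(\sum_jd_j\gamma_{jk}\Big)f_k,\qquad C_{XZ}1=f_0. \tag{A.11}$$
In particular, a design is point identified if every $\gamma_{jj}$ is nonzero and $\gamma_{jk}=0$ for $k\notin\{0,j\}$.

Three devices below are borrowed. Imitating an alternative by a weakly identified null is the mechanism of Dufour (1997). The decomposition into closed sets follows Dembo and Peres (1994). Accumulating local perturbations into one fixed law is in the manner of Ritov and Bickel (1990).

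**Proof of Theorem 4.1.** Fix $j$. Consider a design with $\beta=0$, diagonal $\gamma$ and $0\le\gamma_{ii}\le2^{-i}$ for all $i$, together with $|\theta|\le j/\sqrt T$. Associate with it the null design obtained by setting
$$\gamma_{jj}=0,\qquad\gamma_{j0}=\theta/j^2,\qquad b_j=j^2.$$
The two have the same coefficients $\pi_{0k}$. Hence $\|\pi-\pi'\|\le\gamma_{jj}+1/(j\sqrt T)$, where $\gamma_{jj}$ is the original value.

For fixed $j$, all these null designs lie in one class $\mathcal P(M_j,2)$. By robustness, their rejection probabilities are at most $\alpha+1/j$ for all $T$ beyond some $T_j$. Take the $T_j$ strictly increasing, and set
$$\bar\sigma_j=2^{-j}T_{j+1}^{-1/2},\qquad \kappa_T=j\quad\text{for }T_j\le T<T_{j+1}.$$
For such $T$, (A.10) bounds the power in the statement by $\alpha+2/j+2^{-j}$. ∎

**Proof of Theorem 4.2.** We first show that a robust test has no root-$T$ power when $C$ is not injective. Take $v\ne0$ with $Cv=0$, scaled so that $d_i=1$ for some $i$. By (A.11), $\sum_jd_j\gamma_{jk}=0$ for all $k$.

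Given $\theta=\kappa/\sqrt T$ and a large $r$, form the null design with slope $\beta+rv$ and with $\theta/(b_i+r)$ added to $\gamma_{i0}$. Its coefficients $\pi_{0k}$ equal those of the alternative. For fixed $r$, these null designs stay in one bounded class. By (A.10), the upper limit of the power is at most $\alpha+|\kappa|/(2|b_i+r|)$. Let $r\to\infty$.

For $n\in\mathbb N$ and rational $\kappa$, let $F_{n,\kappa}$ be the set of pairs $(\gamma,b)$ such that

- $\gamma\in\mathcal K$ and $\sum_j4^jb_j^2\le n^2$;
- the power at $\theta=\kappa/\sqrt T$ is at least $\alpha+1/n$ for all $T\ge n$.

The first condition defines a compact subset of $\ell^2\times\ell^2$. The second is closed by (A.10). So $F_{n,\kappa}$ is compact. By (A.10) again, power is Lipschitz in $\kappa$ uniformly in $T$. Thus these countably many sets cover all designs with $\gamma\in\mathcal K$ at which the test has root-$T$ power.

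On each set $C$ is injective, so $\omega_T$ decreases to zero pointwise. Each $\omega_T$ is continuous in $\gamma$, because $C$ is continuous in norm and $W_t$ is continuous in $L^2$. By Dini's theorem, the convergence is uniform on each set.

Enumerate the nonempty sets as $F_1,F_2,\ldots$ and put
$$a_T=\sum_i2^{-i}\min\{1,\sup_{F_i}\omega_T\},\qquad\ell_T=3+(a_T+T^{-1/2})^{-1/2}.$$
Then $a_T\to0$ and $\ell$ is admissible. On $F_i$ we eventually have $\ell_T\omega_T\le2^i(3a_T+a_T^{1/2})$, which tends to zero. ∎

**Proof of Corollary 4.1.** Theorem 4.2 shows that (a) implies (c). In a Gaussian design, $u_t^\dagger$ is independent of $Z_t$ and has variance at least one, so $\Pi f_0\ne0$ implies $q_\alpha>0$. Theorem 3.1, applied with the sequence $3+\min\{\ell_T,T^{1/4}\}$, then shows that (c) implies (b). The oracle has root-$T$ power in detectable directions, so (b) implies (a). ∎

**Proof of Theorem 4.3.** We construct null designs $P_0,P_1,\ldots$, with coefficient arrays $\pi^{(j)}$, and integers $1=T_0<T_1<\cdots$. The design $P_0$ has $\gamma=0$ and $b=0$. The nonzero parameters of $P_j$ are
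$$\gamma_{i0},\qquad\gamma_{ii}=\pm4^i\gamma_{i0},\qquad b_i=\pm4^{-i}\qquad(i\le j).$$
For any design of this form, including the case $j=\infty$, consider the vector
$$f_0-\sum_{i\le j}2^i(\gamma_{i0}/\gamma_{ii})f_i .$$
It has finite norm and lies in $\ker C^*$ by (A.11). Hence $\Pi f_0\ne0$.

Given $P_{j-1}$, take $F$ and $\iota$ from (4.2) at that design. For signs $s,s'$ and $L>0$, let $P_{j,T}$ be the null design obtained by setting
$$b_j=s4^{-j},\qquad\gamma_{j0}=L/\sqrt T,\qquad\gamma_{jj}=s'4^jL/\sqrt T .$$
This is a weak-instrument perturbation of the kind used by Graham and Rotnitzky (2026). Its coefficient array differs from $\pi^{(j-1)}$ by a fixed array divided by $\sqrt T$. The Gaussian likelihood ratio shows that $P_{j,T}$ is contiguous to $P_{j-1}$, with score
$$L\,(z_{0t}+s'4^jz_{jt})(\eta_{jt}+s4^{-j}\varepsilon_t).$$

By Le Cam's third lemma, the sum in (4.2) converges under $P_{j,T}$ to its Gaussian limit under $P_{j-1}$, shifted by $L\mu_{s,s'}\int_0^1F$. Here
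$$\mu_{s,s'}=\mathbb E[\iota_t(z_{0t}+s'4^jz_{jt})(\eta_{jt}+s4^{-j}\varepsilon_t)].$$
Summing over the four pairs of signs gives
$$\sum_{s,s'}s\,\mu_{s,s'}=4^{1-j}\,\mathbb E[\iota_tX_t\varepsilon_t]\ne0.$$
So we can choose signs with $\mu_{s,s'}\neq0$. Choose $L$ so large that the shifted limit has norm above one with probability greater than $1-2^{-j}$.

Contiguity preserves the equivalence of the test to (4.2). We can therefore pick $T_j>T_{j-1}$ such that $P_j:=P_{j,T_j}$ satisfies
$$\mathbb E_{P_j}\varphi_{T_j}>1-2^{-j},\qquad\|\pi^{(j)}-\pi^{(j-1)}\|\le2^{-j}T_{j-1}^{-1/2}.$$

The limit $P_\infty$ is a Gaussian null design with square-summable $\gamma$ and $\beta=\sum_j\pm2^{-j}f_j$. It is point identified and has $\Pi f_0\ne0$. Since $\sqrt{T_j}\|\pi^{(\infty)}-\pi^{(j)}\|\le2^{-j}$, (A.10) gives $\mathbb E_{P_\infty}\varphi_{T_j}\to1$. ∎

**Proof of Proposition 4.1.** Keep $\theta=1$ and $\beta=0$, and start with $\gamma_{10}=1$ as the only nonzero entry. At stage $j$, the nonzero entries are $\gamma_{i0}$ for $i\le j$ and $\gamma_{ii}$ for $i<j$.

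The data at this stage have the same law as under the null design with the same $\gamma$ and $b_j=1/\gamma_{j0}$. By pointwise validity, the rejection probability is at most $\alpha+1/j$ at some $T_j>T_{j-1}$. Pass to stage $j+1$ by setting
$$\gamma_{jj}=\gamma_{j+1,0}=2^{-j}T_j^{-1/2}.$$

The limiting design is point identified, and its coefficient array is within $2^{2-j}T_j^{-1/2}$ of the array at stage $j$. By (A.10), its power at sample size $T_j$ is at most $\alpha+1/j+2^{1-j}$. ∎

## References

Andrews, D. W. K. (2017). Identification-robust subvector inference. Cowles Foundation Discussion Paper 2105.

Andrews, D. W. K. and X. Cheng (2012). Estimation and inference with weak, semi-strong, and strong identification. *Econometrica* 80, 2153–2211.

Andrews, D. W. K. and X. Shi (2013). Inference based on conditional moment inequalities. *Econometrica* 81, 609–666.

Antoine, B. and P. Lavergne (2026). Pivotal and identification-robust nonparametric inference in linear IV models. arXiv:2606.12185.

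Babii, A. and J.-P. Florens (2017). Is completeness necessary? Estimation in nonidentified linear models. arXiv:1709.03473.

Bennett, A., N. Kallus, X. Mao, W. Newey, V. Syrgkanis and M. Uehara (2023). Source condition double robust inference on functionals of inverse problems. arXiv:2307.13793.

Burkholder, D. L. (1988). Sharp inequalities for martingales and stochastic integrals. *Astérisque* 157–158, 75–94.

Chaudhuri, S. and E. Zivot (2011). A new method of projection-based inference in GMM with weakly identified nuisance parameters. *Journal of Econometrics* 164, 239–251.

Chernozhukov, V., W. K. Newey and A. Santos (2023). Constrained conditional moment restriction models. *Econometrica* 91, 709–736.

Dembo, A. and Y. Peres (1994). A topological criterion for hypothesis testing. *Annals of Statistics* 22, 106–117.

Dufour, J.-M. (1997). Some impossibility theorems in econometrics with applications to structural and dynamic models. *Econometrica* 65, 1365–1387.

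Florens, J.-P. and S. Van Bellegem (2015). Instrumental variable estimation in functional linear models. *Journal of Econometrics* 186, 465–476.

Graham, E. and A. Rotnitzky (2026). On local inference for functionals of ill-posed inverse problems. arXiv:2610.19350.

Horváth, L., P. Kokoszka and R. Reeder (2013). Estimation of the mean of functional time series and a two-sample problem. *Journal of the Royal Statistical Society, Series B* 75, 103–122.

Ritov, Y. and P. J. Bickel (1990). Achieving information bounds in non and semiparametric models. *Annals of Statistics* 18, 925–938.

Santos, A. (2012). Inference in nonparametric instrumental variables with partial identification. *Econometrica* 80, 213–275.

Seo, W.-K. (2026). Identification-robust testing in endogenous functional linear regression with weak or irrelevant auxiliary variables. arXiv:2605.29972.

Seong, D. and W.-K. Seo (2025). Functional instrumental variable regression with an application to estimating the impact of immigration on native wages. *Econometric Theory* 41, 1248–1283.

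Smucler, E., J. M. Robins and A. Rotnitzky (2025). On the asymptotic validity of confidence sets for linear functionals of solutions to integral equations. *Biometrika*.
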